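# Interruptible exact sampling from convex bodies and log-concave densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K\subset\mathbb R^n$ be a convex body, given by a membership oracle, that contains the unit ball and lies in the concentric ball of radius $R$. We give an algorithm that stops on every run within a number of real-arithmetic steps polynomial in $n$ and $\log R$. It reports failure with probability at most $1/2$, and otherwise returns an exactly uniform point of $K$. The same holds for log-concave densities given by an evaluation oracle with analogous bounds. On a Turing machine with fair coins, it holds for the integer points of a body containing a given ball of radius $n^{3/2}$. The proof combines a contraction argument with one rejection step that compares two entire trajectories. An oracle lower bound shows that this kind of guarantee does not follow from exact sampling in expected polynomial time.

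## 1. Introduction

Can an algorithm with a fixed polynomial deadline draw a point from a convex body with no error in its distribution? Approximate sampling has been possible in polynomial time since the work of Dyer, Frieze and Kannan [4], and recent algorithms control the error pointwise [13, 14]. The error can be made very small, but these methods do not make it zero.

Call an algorithm a *strict sampler* for $\pi$ with time $t$ if:

- every run stops within $t$ steps;
- it returns the failure symbol $\perp$ with probability at most $1/2$;
- conditionally on not failing, its output has law exactly $\pi$.

This is essentially the notion of exact generation of Jerrum, Valiant and Vazirani [12]. Running $k$ trials lowers the failure probability to $2^{-k}$ without introducing bias. Repeating trials of length $t$ until one succeeds gives a perfect sampler whose running time is independent of its output, so it is interruptible in the sense of Fill [6].

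A bound on expected time is a weaker guarantee. Coupling from the past [21], regeneration with Bernoulli factories [15] and the reductions of Göbel, Liu, Manurangsi and Pappik [8] all rely on occasional long runs, and stopping them at a deadline generally biases the output. Section 1.2 of [8] raises two questions: whether perfect sampling extends to convex bodies, and whether approximate samplers can be converted into samplers meeting the stronger requirement of [12].

There are two standard routes to strict samplers. One is deterministic approximate counting [12], which is impossible in polynomial time for convex bodies given by an oracle [1]. The other is Fill's algorithm [6, 7], which needs a certificate that chains from all starting points have coalesced. Such certificates usually come from monotonicity or bounding chains [11]. Smith [22] obtained one without monotonicity for a Gibbs sampler on the simplex. He first brought all starting points close together, and then used a non-Markovian step to obtain exact agreement. His construction depends on the updates being linear.

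We follow that two-stage plan with a different chain, for which convexity alone supplies the certificate. Write $B$ for the closed Euclidean unit ball. Except in Theorem 1.3, a step is an oracle call, a uniform or normal variate, or an operation on real numbers (arithmetic, comparison, floor, square root, $\exp$ or $\log$).

**Theorem 1.1 (Convex bodies and log-concave densities).** *Each of the following distributions has a strict sampler with time polynomial in $n$ and $\log R$.*

*(a) The uniform distribution on a convex body $K\subset\mathbb R^n$, given by a membership oracle and a number $R$ with $B\subset K\subset RB$.*

*(b) The density proportional to $e^{-U}$, where $U:\mathbb R^n\to[0,\infty]$ is convex and lower semicontinuous, is given by an evaluation oracle, and satisfies $U\le n$ on $B$ and $U(x)\ge n+1$ for $|x|\ge R$, with $R$ given.*

Every log-concave density takes the form in (b), for some $R$, after a translation and a dilation. The polynomial has large degree, and the algorithm is not competitive with approximate samplers. The bound for smooth targets is much better.

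For an integer $\kappa\ge1$, call $V:\mathbb R^n\to\mathbb R$ a *$\kappa$-potential* if $V(0)=\min V=0$, the function $V(x)-|x|^2/(2\kappa)$ is convex, and $V$ has a $1$-Lipschitz gradient.

**Theorem 1.2 (Smooth densities).** *If $V$ is a $\kappa$-potential and $\kappa$ is given, the density proportional to $e^{-V}$ has a strict sampler that uses $O(n\kappa^2\log^2(2n\kappa))$ evaluations of $\nabla V$, $O(1)$ evaluations of $V$, and $O(n)$ other steps per evaluation.*

We know of no earlier strict sampler with polynomial time in either setting. The next result shows that exactness does not come from idealized real arithmetic.

**Theorem 1.3 (Integer points from fair coins).** *Let $K\subset\mathbb R^n$ be a convex body with a membership oracle for rational points. Suppose that a rational point $z$ and an integer $R$ are given with $z+n^{3/2}B\subset K\subset z+RB$. Then a deterministic oracle Turing machine computes an integer $b$ and a map*
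$$\{0,1\}^b\longrightarrow (K\cap\mathbb Z^n)\cup\{\perp\}$$
*in time polynomial in $n$, $\log R$ and the length of $z$, such that all points of $K\cap\mathbb Z^n$ have the same number of preimages and at most half of the strings are sent to $\perp$.*

Finally, no black-box reduction produces strict samplers. For a nonempty $S\subset\{0,1\}^{2n}$ and a binary string $p$ of length at most $2n$, let $S_p$ be the set of elements of $S$ that begin with $p$. A *randomized counter* for $S$ is a table of nonnegative integers $A(p,r)$, indexed by $p$ and $r\in\{0,1\}^{n+2}$, with two properties. First, $A(p,r)=0$ if and only if $S_p$ is empty. Second, for each $p$, $A(p,r)=|S_p|$ for at least three quarters of the seeds $r$.

**Theorem 1.4 (Strict time and expected time).** *Given a randomized counter for an unknown $S$, an exactly uniform element of $S$ can be produced with $O(n^2)$ queries in expectation. On the other hand, a strict sampler that is correct for every $S$ and every randomized counter must make at least $2^n/6-1$ queries on some run.*

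Thus the second question of [8] has a negative answer for reductions that use the approximate algorithm as an oracle. We make no claim about the question without oracles.

Sections 2–4 construct the sampler and prove Theorem 1.2. Section 5 proves Theorem 1.1, and Section 6 proves Theorem 1.4. Section 7 treats some related distributions, and Section 8 proves Theorem 1.3.

## 2. Notation, a basic lemma and strategy

Throughout, $|\cdot|$ is the Euclidean norm, and
$$\delta=\frac1{2n},\qquad a=\frac{1-\delta}{1+\delta}.$$
We have $a^n\ge1/3$, because $-n\log a=\operatorname{artanh}(\delta)/\delta$ increases with $\delta$. If $V$ is convex and $V(0)=0$, then $V(ax)\le aV(x)$, and so
$$\int e^{-aV}\le a^{-n}\int e^{-V}\le3\int e^{-V}.\tag{2.1}$$

We will use rejection sampling in a larger dimension $N$. Write points of $\mathbb R^N$ as $(x,w)$ with $x\in\mathbb R^n$. Say that a map $F$ into $\mathbb R^N$ *fits* $V$ if the following hold for every $(x,w)$ in its domain, with $Z=F(x,w)$ and $Z'=F(0,w)$:

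**(F1)** If $|Z|\le2\sqrt N$, then $|Z'|\le7\sqrt N$.

**(F2)** If $|Z'|\le7\sqrt N$, then
$$aV(x)-1\le\tfrac12|Z|^2-\tfrac12|Z'|^2\le V(x)+1.$$

Given a bijection $F$ that fits $V$, and a Borel function $0\le f\le e^{-V}$, a *trial* consists of three steps.

1. Draw a standard normal vector $Z\in\mathbb R^N$ and compute $(x,w)=F^{-1}(Z)$.
2. Compute $Z'=F(0,w)$. If $|Z'|>7\sqrt N$, return $\perp$.
3. Return $x$ with probability $f(x)\exp(\frac12|Z|^2-\frac12|Z'|^2-1)$. Otherwise return $\perp$.

**Lemma 2.1 (Basic rejection lemma).** *Let $V$ be a $\kappa$-potential. Let $F$ be a Borel bijection of $\mathbb R^N$ that preserves Lebesgue measure and fits $V$, and let $0\le f\le e^{-V}$ with $\int f>0$. A trial succeeds with probability at least $\frac1{30}\int f/\int e^{-V}$. Conditionally on success, its output has density exactly $f/\int f$.*

*Proof.* By (F2), the number in step 3 is at most $1$. Let $\varphi$ be the standard normal density on $\mathbb R^N$, and put
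$$G=\{w:|F(0,w)|\le7\sqrt N\},\qquad I=\int_G\varphi(F(0,w))\,dw.$$
The pair $(x,w)$ has density $\varphi(F(x,w))$. Multiplying by the acceptance probability gives
$$e^{-1}f(x)\,\varphi(F(0,w))\,\mathbf 1_G(w).$$
This is $f(x)$ times a function of $w$. Hence the output has the stated law, and the success probability is $e^{-1}I\int f$.

By (F1) and Markov's inequality, $P[w\in G]\ge3/4$. The lower bound in (F2) and (2.1) then give
$$\frac34\le\int_G\int\varphi(F(x,w))\,dx\,dw\le eI\int e^{-aV}\le3eI\int e^{-V}.$$
Since $4e^2<30$, the lemma follows. ∎

We now define $F$. Fix a $\kappa$-potential $V$ and put $W=V/(1+\delta)$. The standard inequalities for smooth, strongly convex functions give
$$\frac{|y|^2}{4\kappa}\le W(y)\le\frac{|y|^2}2\tag{2.2}$$
and
$$\langle y-y',\nabla W(y)-\nabla W(y')\rangle\ge\max\Big\{|\nabla W(y)-\nabla W(y')|^2,\ \frac{|y-y'|^2}{2\kappa}\Big\}.\tag{2.3}$$

Let $\ell$ be the least positive integer with $2^\ell\ge2^{18}n\kappa\ell$, and set
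$$m=2^\ell,\qquad h=\frac1{2m},\qquad T=100\kappa\ell,\qquad N=n(T+1),\qquad\eta=m^{-4}.$$
Then $\ell=O(\log(2n\kappa))$, $m=O(n\kappa\ell)$ and $N\le m/2048$.

Let $\Lambda$ be either $\mathbb R^n$ or a grid $\varepsilon\mathbb Z^n$. Let $g,d:\Lambda\to\Lambda$ be fixed Borel functions such that, for all $y,u\in\Lambda$,
$$|g(y)-h\nabla W(y)|\le\eta,\qquad|d(u)-hu|\le\eta.\tag{2.4}$$
A *round* starts from a position $y_0$ and a momentum $u_0$, and sets
$$u_{k+1}=u_k-g(y_k),\qquad y_{k+1}=y_k+d(u_{k+1})\qquad(0\le k<m).\tag{2.5}$$
Write $\Psi(y_0,u_0)=(y_m,u_m)$. Given $x\in\Lambda$ and $w=(w_1,\dots,w_T)\in\Lambda^T$, define
$$X_0=x,\qquad(X_t,v_t)=\Psi(X_{t-1},w_t),\qquad F(x,w)=(X_T,v_1,\dots,v_T).\tag{2.6}$$

Each half of (2.5) translates one block of coordinates by a function of the other. Therefore $F$ is a bijection of $\Lambda^{T+1}$, and its inverse is computed by undoing the translations in reverse order. When $\Lambda=\mathbb R^n$, Fubini's theorem shows that $F$ preserves Lebesgue measure. Both facts hold exactly, even if $g$ and $d$ are discontinuous.

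Let $\Psi_0$ and $F_0$ denote the maps obtained from $\Lambda=\mathbb R^n$, $g=h\nabla W$ and $d(u)=hu$.

Here is an informal account of why $F$ fits $V$. With independent normal $w_t$, the sequence $X_t$ is Hamiltonian Monte Carlo without a Metropolis correction, and the $v_t$ are the momenta that it discards. Drive a second chain $Y_t$ from the origin with the same $w$. The first stage shows that the two chains end almost at the same point, for every $x$ and $w$. The second stage uses conservation of energy. The first chain started with $W(x)$ more energy than the second, so it must have discarded about $W(x)$ more. This is (F2).

Several ingredients are borrowed. Running a chain backward and then testing it against a coupled chain is the pattern of Fill's algorithm [6]. Contraction of Hamiltonian Monte Carlo under shared momenta is due to Mangoubi and Smith [18], and the sharp rate to Chen and Vempala [3]. Such couplings are used for unbiased estimation in [10], and for perfect simulation with coalescence assessed numerically in [16]. Neal [19] used volume preservation to compute importance weights along Hamiltonian trajectories. The additional point here is (F2), which controls the weight for all $x$ at once, up to a computable function of $w$.

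The following symbols are fixed through Section 4:

- $X_t,Y_t$: the chains started at $x$ and at $0$.
- $w$: the momenta supplied to both chains.
- $v,v'$: the momenta that they discard.
- $\xi=F_0(x,w)$ and $\xi'=F_0(0,w)$: their records under exact gradients.
- $Z=F(x,w)$ and $Z'=F(0,w)$: the records actually computed.

## 3. First stage: contraction

We need a discrete version of the contraction in [3, 18] that also controls the discarded momenta.

**Lemma 3.1 (Contraction).** *If $\Psi_0(x,u)=(y,v)$ and $\Psi_0(x',u)=(y',v')$, then*
$$|y-y'|^2\le\Big(1-\frac1{64\kappa}\Big)|x-x'|^2,\qquad|y-y'|^2+\frac{|v-v'|^2}{\ell}\le|x-x'|^2.$$

*Proof.* Let $e_k=y_k-y_k'$ and $\gamma_k=\nabla W(y_k)-\nabla W(y_k')$. The initial momenta agree, so
$$v-v'=-h\sum_{j<m}\gamma_j,\qquad e_k=e_0-h^2\sum_{j<k}(k-j)\gamma_j.$$
For $0\le j<m$ put $b_j=h^2(m-j)$. Then $\sum_jb_j=(m+1)/(8m)$ lies in $[1/8,1/4]$. Define
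$$Q=\sum_jb_j\langle e_j,\gamma_j\rangle,\qquad\Gamma=\sum_jb_j|\gamma_j|.$$
By (2.3), $\sum_jb_j|\gamma_j|^2\le Q$, so Cauchy–Schwarz gives $\Gamma^2\le Q/4$. Also, $|e_k-e_0|\le\Gamma$ for every $k\le m$. Hence
$$|e_m|^2=|e_0|^2-2\sum_jb_j\langle e_0,\gamma_j\rangle+\Big|\sum_jb_j\gamma_j\Big|^2\le|e_0|^2-2Q+3\Gamma^2\le|e_0|^2-Q.\tag{3.1}$$

In particular $Q\le|e_0|^2$. Thus $\Gamma\le|e_0|/2$, and $|e_j|\ge|e_0|/2$ for all $j$. Using (2.3) again,
$$Q\ge\frac1{2\kappa}\sum_jb_j|e_j|^2\ge\frac{|e_0|^2}{64\kappa}.$$
With (3.1), this proves the first claim. The second follows from (3.1) and
$$|v-v'|^2\le\Big(\sum_{j<m}\frac1{m-j}\Big)\sum_jb_j|\gamma_j|^2\le(1+\log m)Q\le\ell Q.\qquad∎$$

Now run $T$ rounds of $\Psi_0$. Since $e^{-T/(128\kappa)}\le2^{-\ell}$, the first inequality gives
$$|X_T-Y_T|\le|x|/m.\tag{3.2}$$
The second inequality telescopes to
$$|F_0(x,w)-F_0(x',w)|^2\le\ell\,|x-x'|^2,\tag{3.3}$$
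and this holds for any number of rounds. Taking $x'=0$ and using (2.2), we obtain
$$|\xi|^2\le2|\xi'|^2+8\kappa\ell\,W(x).\tag{3.4}$$

## 4. Second stage: rejection

The goal of this section is the following.

**Proposition 4.1 (Fit).** *For every $\kappa$-potential $V$ and all $g,d$ satisfying (2.4), the map $F$ in (2.6) fits $V$.*

We first bound the energy error of a round in terms of its initial and final momenta.

**Lemma 4.2 (Energy).** *If $\Psi_0(x,u)=(y,v)$ and $M=\max(|u|,|v|)$, then*
$$\Big|W(y)+\tfrac12|v|^2-W(x)-\tfrac12|u|^2\Big|\le\frac{4M^2}m.$$

*Proof.* Let $M_*=\max_k|u_k|$. Any two positions in the round are within $mhM_*=M_*/2$ of each other. Hence each of $\nabla W(y_0),\dots,\nabla W(y_{m-1})$ is within $M_*/2$ of their average, which equals $2(u-v)$.

It follows that $u_k$ is within $M_*/4$ of $u+\frac km(v-u)$. Therefore $M_*\le M+M_*/4$, and so
$$|u_k|\le\tfrac43M,\qquad|\nabla W(y_k)|\le4M+\tfrac23M\le5M.$$

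By convexity and smoothness,
$$W(y_{k+1})-W(y_k)=h\langle\nabla W(y_k),u_{k+1}\rangle+r_k,\qquad0\le r_k\le\tfrac12h^2|u_{k+1}|^2.$$
Since $u_k=u_{k+1}+h\nabla W(y_k)$, the energy $W(y_k)+\frac12|u_k|^2$ changes in one step by
$$r_k-\tfrac12h^2|\nabla W(y_k)|^2.$$
This has absolute value at most $25M^2/(8m^2)$. Summing over the $m$ steps finishes the proof. ∎

**Lemma 4.3 (Comparison of two chains).** *For all $x$ and $w$, we have $|\xi'|\le3|\xi|$ and*
$$\Big|\tfrac12|\xi|^2-\tfrac12|\xi'|^2-W(x)\Big|\le\frac{29|\xi'|^2+40\kappa\ell\,W(x)}m.$$

*Proof.* Write $\xi=(X_T,v)$ and $\xi'=(Y_T,v')$. Summing Lemma 4.2 over the rounds gives
$$\begin{aligned}
W(X_T)+\tfrac12|v|^2&=W(x)+\tfrac12|w|^2+\Delta,&\qquad|\Delta|&\le\tfrac4m(|v|^2+|w|^2),\\
W(Y_T)+\tfrac12|v'|^2&=\tfrac12|w|^2+\Delta',&|\Delta'|&\le\tfrac4m(|v'|^2+|w|^2).
\end{aligned}\tag{4.1}$$
Because $4/m\le1/6$, these identities and (2.2) imply
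$$W(x)+\tfrac13|w|^2\le\tfrac23|\xi|^2,\qquad|w|^2\le2|\xi'|^2,\qquad|v'|^2\le2|w|^2.\tag{4.2}$$
In particular, $|v'|^2\le4|\xi|^2$ and $|x|^2\le4\kappa|\xi|^2$. By (3.2), $|Y_T|\le|X_T|+|x|/m\le2|\xi|$. Thus $|\xi'|^2\le8|\xi|^2$, which proves the first claim.

For the second claim, let $J(y)=\frac12|y|^2-W(y)$. Subtracting the identities in (4.1) gives
$$\tfrac12|\xi|^2-\tfrac12|\xi'|^2-W(x)=J(X_T)-J(Y_T)+\Delta-\Delta'.$$
Inequality (2.3) with $y'=0$ shows that $|\nabla J(y)|\le|y|$. By (3.2) and (2.2),
$$|J(X_T)-J(Y_T)|\le\frac{|x|}m\big(|\xi'|+|x|\big)\le\frac{|\xi'|^2+8\kappa W(x)}m.$$
By (3.4) and (4.2),
$$|\Delta|+|\Delta'|\le\frac4m\big(|\xi|^2+|\xi'|^2+2|w|^2\big)\le\frac{28|\xi'|^2+32\kappa\ell\,W(x)}m.$$
Adding the two bounds proves the lemma. ∎

**Lemma 4.4 (Inexact steps).** *On $\Lambda^{T+1}$ we have $|F-F_0|\le1/m$.*

*Proof.* The map $\Psi_0$ is a composition of $2m$ maps of $\mathbb R^{2n}$, each $(1+h)$-Lipschitz. In $\Psi$, each is perturbed by at most $\eta$. Therefore
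$$|\Psi-\Psi_0|\le2m\eta(1+h)^{2m}\le6m\eta.$$

Let $F_t$ use $\Psi$ in the first $t$ rounds and $\Psi_0$ afterward, so that $F_T=F$. The computations of $F_t$ and $F_{t-1}$ agree before round $t$. Their values of $(X_t,v_t)$ differ by at most $6m\eta$. Applying (3.3) to the remaining rounds gives $|F_t-F_{t-1}|\le6m\eta\sqrt\ell$. Hence $|F-F_0|\le6mT\eta\sqrt\ell\le1/m$. ∎

*Proof of Proposition 4.1.* Lemmas 4.3 and 4.4 give $|Z'|\le3|Z|+4/m$, which implies (F1).

By Lemma 4.4,
$$\Big|\tfrac12|Z|^2-\tfrac12|\xi|^2\Big|\le\frac{|\xi|}m+\frac1{2m^2}\le\frac{\frac12|\xi|^2+1}m,$$
and the same holds for $Z'$ and $\xi'$. Combining these bounds with Lemma 4.3 and (3.4) gives
$$\Big|\tfrac12|Z|^2-\tfrac12|Z'|^2-W(x)\Big|\le\frac{31|\xi'|^2+2}m+\frac{44\kappa\ell}m\,W(x).$$
Suppose that $|Z'|\le7\sqrt N$. Then $|\xi'|^2\le64N$, so the first term on the right is at most $1986N/m\le1$. The second is at most $\delta W(x)$. Since $(1+\delta)W=V$ and $(1-\delta)W=aV$, this is (F2). ∎

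*Proof of Theorem 1.2.* Apply Lemma 2.1 with $F=F_0$ and $f=e^{-V}$. A trial uses $2mT=O(n\kappa^2\ell^2)$ gradients and one value of $V$, and it succeeds with probability at least $1/30$. Run a fixed number of independent trials and return the first success, if there is one. ∎

## 5. Convex bodies and log-concave densities

We use two deterministic consequences of the ellipsoid method. See [9], Sections 4.3, 4.4 and 4.6, in particular Theorems 4.3.13 and 4.6.1. Let $K$ be a convex body given by a membership oracle, together with rational inner and outer balls. The following can be computed in time polynomial in $n$ and the encoding length of the data.

**(E1)** An invertible rational affine map $A$ with $nB\subset AK\subset4n^3B$.

**(E2)** Given a rational point $y$ and a rational $\theta>0$, a rational point within $\theta$ of the point $\Pi(y)\in K$ nearest to $y$.

The first comes from an approximate Löwner–John ellipsoid with ratio $(n+1)\sqrt n$. The second comes from weak minimization over $K$ of the strongly convex function $|\cdot-y|^2$.

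*Proof of Theorem 1.1(a).* By (E1), we may assume that $nB\subset K\subset DB$ with $D=4n^3$. Set
$$V(y)=\frac{\operatorname{dist}(y,K)^2}4+\frac{|y|^2}{4D^2}.\tag{5.1}$$
The function $\frac12\operatorname{dist}(\cdot,K)^2$ is convex and has the $1$-Lipschitz gradient $y-\Pi(y)$. So $V$ is a $\kappa$-potential with $\kappa=2D^2$. Since $V\le1/4$ on $K$, we may take $f=e^{-1/4}\mathbf 1_K$.

For $t\ge0$ we have $K+tB\subset(1+t/n)K$, and therefore
$$\operatorname{vol}(K+tB)\le e^t\operatorname{vol}(K).\tag{5.2}$$
This gives
$$\int e^{-V}\le\operatorname{vol}(K)\sum_{j\ge0}e^{j+1-j^2/4}.$$
Hence $\int f/\int e^{-V}$ is bounded below by an absolute constant.

Take $\Lambda=\mathbb R^n$ and $d(u)=hu$. To define $g(y)$, round $y$ to the grid of mesh $\eta/n$. Evaluate $h\nabla W$ at the rounded point, using (E2) with $\theta=\eta$ in place of $\Pi$. This is a fixed Borel function within $\eta/2$ of $h\nabla W$.

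By Proposition 4.1 and Lemma 2.1, a trial succeeds with probability at least an absolute constant, and its output is then exactly uniform on $K$. Step 3 of the trial needs one membership query and no value of $V$.

It remains to bound the length of every run. If $x\in K$ and $|Z'|\le7\sqrt N$, then (F2) gives
$$|Z|^2\le49N+3\le64N.\tag{5.3}$$
We may therefore return $\perp$ immediately when $|Z|>8\sqrt N$, without changing the output.

In every other run there are $4mT$ half-steps. Each multiplies one plus the norm of the current vector by at most $1+h$. So all vectors that occur have norm at most $e^{2T}(1+8\sqrt N)$, and every input to (E2) has polynomial length. A fixed number of trials gives the strict sampler. ∎

With these parameters a trial makes $O(n^{13}\log^2(2n))$ calls to (E2). We have not optimized the exponent.

Part (b) uses a standard lifting to a convex body, which handles a level set of $U$. The tail must then be added with exactly the right weight, although the normalizing constant is unknown.

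*Proof of Theorem 1.1(b).* Convexity along rays gives $U(x)\ge|x|/R$ for $|x|\ge R$. Hence $U(x)\ge|x|/R-1$ everywhere. Put
$$L=\big\lceil2n+1+2\log\big(n!\,(2R)^n\big)\big\rceil,\qquad s=L^2,$$
and
$$K=\{(x,y)\in\mathbb R^n\times\mathbb R^s:\ U(x)\le L,\ |y|\le2-2U(x)/s\}.$$
This convex body contains the unit ball and lies in the ball of radius $R(L+1)+2$.

Run the sampler of part (a) on $K$. On success, $x$ has density proportional to $(1-U/s)^s$ on $\{U\le L\}$. On this set,
$$e^{-U-1}\le(1-U/s)^s\le e^{-U}.$$
Keep $x$ with probability $e^{-U(x)-1}(1-U(x)/s)^{-s}$, and otherwise fail. A kept point has sub-probability density $c\,e^{-U}\mathbf 1_{\{U\le L\}}$ for an unknown constant $c$. The total mass of this density is at least $1/(2e)$.

If a point was kept, toss a fair coin. On heads, return it. On tails, fail unless $x\in B$, and if $x\in B$ continue with probability $e^{U(x)-n}$. The overall probability of continuing is exactly $\frac12c\,e^{-n}\operatorname{vol}(B)$.

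On continuing, draw a new point $x'$ from the density
$$\frac{e^{-|x'|/(2R)}}{n!\,(2R)^n\operatorname{vol}(B)}.$$
Such a point is a uniform direction multiplied by $2R$ times a sum of $n$ standard exponentials. Return $x'$ with probability
$$\mathbf 1_{\{U(x')>L\}}\;n!\,(2R)^n\exp\Big(n+\frac{|x'|}{2R}-U(x')\Big).$$
This is at most $1$, because the exponent is at most $n+\frac12-\frac L2$ when $U(x')>L$.

The two branches contribute $\frac c2e^{-U}\mathbf 1_{\{U\le L\}}$ and $\frac c2e^{-U}\mathbf 1_{\{U>L\}}$. Their sum is $\frac c2e^{-U}$, and its mass is at least $1/(4e)$. A fixed number of repetitions completes the proof. ∎

## 6. Lower bound

We use the familiar fact that a decision tree of depth $q$ computes a polynomial of degree at most $q$ (see [20]).

**Lemma 6.1 (Alternating sums).** *Let $(O_J)_{J\subset H}$ be oracles indexed by the subsets of a finite set $H$. Suppose that the answer to each query depends on at most one of the indicators $\mathbf 1_{\{i\in J\}}$. If an algorithm makes at most $q<|H|$ queries, then for every event $E$ determined by its output,*
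$$\sum_{J\subset H}(-1)^{|J|}P_{O_J}[E]=0.$$

*Proof.* Fix the internal randomness of the algorithm. The cube of subsets is partitioned into subcubes on which the run is constant, each obtained by fixing at most $q$ indicators. Every such subcube has a free coordinate, so its alternating sum vanishes. Now average over the randomness. ∎

*Proof of Theorem 1.4.* The upper bound uses the mixture argument of [8]. Build a string one bit at a time. Choose each bit in proportion to the estimated counts of the two extensions, where each estimate is the median of $Cn$ random queries.

The result always lies in $S$. For a large constant $C$, its law $\nu$ is within $2^{-7n}$ of uniform in total variation. Hence $\nu(s)\le(1+2^{-5n})/|S|$ for all $s\in S$. With probability $1/(1+2^{-5n})$, return a sample from $\nu$. Otherwise read the whole table, which has fewer than $2^{3n+3}$ entries, and sample from the remainder of the uniform law. This takes $O(n^2)$ queries in expectation.

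For the lower bound, suppose that a strict sampler makes at most $q\le2^n$ queries. Extend it to arbitrary tables by making it fail whenever it would exceed its bound. Let $S^0=\{u0^n:u\in\{0,1\}^n\}$, and let $A^0$ be the counter for $S^0$ with no errors.

Say that a run *touches* $u\in\{0,1\}^n$ if it queries a string $p$ beginning with $u$, or outputs a string beginning with $u$. A run touches at most $q+1$ strings. So under $A^0$ some $u$ is touched with probability $\alpha\le(q+1)2^{-n}$. Fix this $u$, put
$$S=S^0\cup\{uv:v\in\{0,1\}^n\},$$
and let $A$ be the counter for $S$ with no errors.

Let $H$ be the set of entries $(p,r)$ in which $p$ is a proper prefix of $u$. For $J\subset H$, let $A_J$ be $A$ with the entries in $J$ replaced by those of $A^0$. The replacements are positive. So $A_J$ is a randomized counter for $S$ whenever $|J|\le q$, and for these $J$,
$$P_{A_J}[\text{output }s]=P_{A_J}[\text{output }s']\qquad\text{for all }s,s'\in S.\tag{6.1}$$
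If $|J|>q$, Lemma 6.1 expresses each probability for $J$ as a fixed linear combination of those for its proper subsets. By induction, (6.1) holds for every $J$, including $J=H$.

The tables $A_H$ and $A^0$ differ only at strings $p$ that begin with $u$. Runs that do not touch $u$ are therefore the same under both. Under $A_H$, then, $u$ is touched with probability $\alpha$, and an element of $S$ is returned with probability at least $\frac12-\alpha$.

More than half of the elements of $S$ begin with $u$. So (6.1) gives $\alpha\ge\frac12(\frac12-\alpha)$. Thus $\alpha\ge1/6$, and $q\ge2^n/6-1$. ∎

The lemma also shows that the failure symbol cannot be removed from Theorem 1.1(a) when $n\ge2$, whatever the bound $q$ on the number of queries. Choose $q+1$ disjoint caps of $2B$, each of volume $\theta$ and missing $B$, and delete any $j$ of them. A sampler that never fails would land in $B$ with probability
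$$\frac{\operatorname{vol}(B)}{\operatorname{vol}(2B)-j\theta}.$$
The $(q+1)$st derivative of this expression in $j$ is positive. Its $(q+1)$st difference is therefore nonzero, which contradicts Lemma 6.1.

## 7. Closely related distributions

Theorem 1.2 does not need the exact minimizer. Suppose that $V$ has the convexity and smoothness of a $\kappa$-potential and $V(0)=0$, but only $|\nabla V(0)|^2\le1/(n\kappa)$. Then $V_0(x)=V(x)-\langle\nabla V(0),x\rangle$ is a $\kappa$-potential, and
$$|V-V_0|\le|\nabla V(0)|\sqrt{2\kappa V_0}\le\delta V_0+1.$$
Use the $2\kappa$-potential $(1-\delta)V_0$ with $f=e^{-V-1}$. By (2.1), the ratio of integrals in Lemma 2.1 is at least $e^{-2}/3$, so the bounds of Theorem 1.2 still hold. A suitable origin can be found by gradient descent with unit step size, since each step multiplies the norm of the gradient by at most $1-1/\kappa$.

The method also applies to some spin systems without monotonicity. Consider the Ising model
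$$\pi(\sigma)\propto\exp\big(\tfrac12\langle\sigma,M\sigma\rangle+\langle\theta,\sigma\rangle\big),\qquad\sigma\in\{-1,1\}^n,$$
where $0\preceq M\preceq(1-1/\kappa)I$ and $\theta$ is arbitrary. Given a factorization $M=CC^{\mathsf T}$ with $C$ square, put
$$V(y)=\tfrac12|y|^2-\sum_i\log\cosh\big((Cy+\theta)_i\big).$$
If $y$ has density proportional to $e^{-V}$, then independent spins with means $\tanh((Cy+\theta)_i)$ have law $\pi$. This is the Gaussian decomposition used by Bauerschmidt and Bodineau [2].

The Hessian of $V$ lies between $I/\kappa$ and $I$, and $|\nabla V(0)|\le\sqrt n$. So, in the real-arithmetic model, $\pi$ has a strict sampler using $O(n\kappa^2\log^2(2n\kappa))$ matrix–vector products. No condition on the degrees or on the signs of the interactions is needed.

## 8. Exact sampling with fair coins

To prove Theorem 1.3 we run (2.5) on a grid, where it is still a bijection. This device is known in molecular dynamics [17]. We replace the acceptance probability by a comparison of integers, and pass to integer points by rounding, as in [5].

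*Proof of Theorem 1.3.* **The grid.** Let $C=[-\frac12,\frac12)^n$, and let $K^\pm$ be the dilations of $K$ about $z$ by the factors $1\pm\delta$. The inner ball gives $\pm C\subset\delta(K-z)$, and so
$$K+C\subset K^+,\qquad K^--C\subset K.\tag{8.1}$$
Apply (E1) to $K^+$, and write $K'=AK^+$. Let $V$ be the potential (5.1) of $K'$.

Choose an integer $1/\varepsilon\ge n/\eta$ of polynomial length that is divisible by every denominator in the linear part of $A$. Put $\Lambda=\varepsilon\mathbb Z^n$. The linear part of $A$ maps $\mathbb Z^n$ into $\Lambda$. Hence all the cells $A(p+C)$, $p\in\mathbb Z^n$, contain the same number of points of $\Lambda$.

Round the values of the functions $g,d$ of Section 5 to $\Lambda$. They still satisfy (2.4), so $F$ is a bijection of $\Lambda^{T+1}$ that fits $V$.

**The proposal.** Choose integer weights $\omega(s)$ for $s\in\varepsilon\mathbb Z$, all divisible by $64$ and zero for $|s|>8N$, such that for some constant $c$,
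$$\big|\log\omega(s)+\tfrac12s^2-c\big|\le1/N\qquad\text{for }|s|\le8N.$$
We can take integers of $O(N^2)$ bits that are constant on each of $O(N^3)$ intervals of length $1/(100N^2)$. Their partial sums are then computable in polynomial time.

Let $\Sigma=\sum_s\omega(s)$ and $\Omega(Z)=\prod_{i=1}^N\omega(Z_i)$. Then
$$e^{Nc-1-|Z|^2/2}\le\Omega(Z)\le e^{Nc+1-|Z|^2/2}.\tag{8.2}$$
The upper bound holds for all $Z$, and the lower bound holds for $|Z|\le8\sqrt N$. The law $\omega/\Sigma$ is within a factor $e^{2/N}$ of a finely discretized, truncated standard normal law, so its second moment is at most $2$.

Read an integer from $\lceil\log_2\Sigma^N\rceil$ fair bits, and fail if it is at least $\Sigma^N$. This happens with probability less than $1/2$. Otherwise write it in base $\Sigma$. Using the partial sums, decode the $i$th digit as a pair $(Z_i,r_i)$ with $0\le r_i<\omega(Z_i)$. Combine the $r_i$ in mixed radix. This is a bijection from $\{0,\dots,\Sigma^N-1\}$ to the pairs $(Z,r)$ with $0\le r<\Omega(Z)$.

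**Acceptance.** Compute $(x,w)=F^{-1}(Z)$ and $Z'=F(0,w)$. Accept $x$ if
$$x\in K',\qquad|Z'|\le7\sqrt N,\qquad r<\Omega(Z')/64.$$
Let $G=\{w\in\Lambda^T:|F(0,w)|\le7\sqrt N\}$. Fix $x\in K'\cap\Lambda$ and $w\in G$. By (5.3), (8.2) and (F2),
$$\Omega(Z')/\Omega(Z)\le e^{13/4}<64.$$
So exactly $\Omega(Z')/64$ values of $r$ are accepted. Every $x\in K'\cap\Lambda$ is therefore accepted for exactly
$$I=\frac1{64}\sum_{w\in G}\Omega(F(0,w))$$
input strings.

After accepting $x$, find the $p\in\mathbb Z^n$ with $x\in A(p+C)$. Return $p$ if $p\in K$, and fail otherwise. By (8.1), the cell of each $p\in K\cap\mathbb Z^n$ lies in $K'$. All these points thus have the same number of preimages.

**The success probability.** By Markov's inequality, at least half of the pairs $(Z,r)$ have $|Z|\le2\sqrt N$. Using (F1), (F2), (8.2) and $a\ge1/3$, we get
$$\frac{\Sigma^N}2\le\sum_{w\in G}\sum_{x\in\Lambda}\Omega(F(x,w))\le64e^3I\sum_{x\in\Lambda}e^{-V(x)/3}.\tag{8.3}$$
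Put $\rho=\varepsilon^{-n}\operatorname{vol}(K')$. Comparing grid points with the cubes around them and using (5.2), we see that at most $e^{t+1}\rho$ points of $\Lambda$ lie within distance $t$ of $K'$. The last sum in (8.3) is therefore $O(\rho)$. Hence $I\rho/\Sigma^N$ is bounded below by an absolute constant.

The body $AK^-$ has volume $a^n\operatorname{vol}(K')\ge\operatorname{vol}(K')/3$, and it contains a ball of radius $n/3$. Shrink it about the center of that ball by the factor $1-\delta$. This keeps at least half of its volume. Every point of the shrunken body is at distance at least $1/6$ from the complement of $AK^-$, so its nearest grid point lies in $AK^-$. Thus $|AK^-\cap\Lambda|\ge\rho/6$.

By (8.1), every accepted point of $AK^-$ leads to an output in $K$. So at least $I\rho/6$ input strings succeed, which is a constant fraction of all strings.

All numbers have polynomial length, by the growth bound in Section 5. Concatenate a fixed number of independent trials and return the first success. The numbers of preimages remain equal, and the failure probability falls below $1/2$. ∎

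As an example, consider $k\times l$ contingency tables with $k,l\ge2$, parametrized by their $n=(k-1)(l-1)$ free entries. Suppose that every row sum is at least $ln^2$ and every column sum is at least $kn^2$. Subtracting $n^2$ from each cell leaves nonnegative margins, so a rational table with all entries at least $n^2$ is easy to write down. Moving its free entries by a vector of length $n^{3/2}$ changes no entry by more than $n^2$. Theorem 1.3 therefore gives a strict fair-coin sampler for these tables, with time polynomial in $k$, $l$ and the binary length of the margins. The sampler of [5], under conditions of the same kind, is approximate.
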